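\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ht}{\operatorname{ht}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}

\title{The small angle limit of the stabilisability radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planar switched system formed by a rotation through $\theta$ and the matrix $\mathrm{diag}(c,\beta c)$, where $\beta\geq c^{-1}>1$. Dettmann conjectured that as $\theta\to0$ its stabilisability radius is determined by the minimal mean digit of beta representations. Let $d_*$ solve $(d+1)^{d+1}/d^d=\beta$. For $\beta c^2\geq d_*$ we prove that the radius tends to $c^{1/(1+d_*)}$ as $\theta\to0$ outside a set of Hausdorff dimension zero. If $\beta$ is algebraic, this set contains no angle with algebraic cosine. The conjecture is false for every algebraic $\beta$ and every $c$. For $\beta$ outside a set of dimension zero it is true whenever $\beta c^2\geq d_*$.
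\end{abstract}

\section{Introduction}
Given a base $\beta>1$, a beta representation of $u>0$ is a convergent series
\begin{equation}\label{e:rep}
u=\sum_{j=0}^\infty\frac{d_j}{\beta^j},\qquad d_j\in\mathbb{Z}_{\geq0}.
\end{equation}
The greedy choice of digits gives the expansion of R\'enyi~\cite{Renyi}, but there are many other choices, and one may ask for the cheapest. Dettmann~\cite{D} introduced the minimal mean digit
\begin{equation}
\bar d(\beta)=\sup_{u>0}\ \inf\ \limsup_{k\to\infty}\frac1k\sum_{j<k}d_j,
\end{equation}
with the infimum taken over the representations~(\ref{e:rep}) of $u$. Admitting only bounded digit sequences gives a quantity $\bar d^{(bdd)}(\beta)\geq\bar d(\beta)$.

These quantities come from a control problem. A vector in the plane is to be sent to zero as fast as possible, using a small rotation and a diagonal matrix. Linearising in the angle turns a control sequence into a beta representation, and it was conjectured in Ref.~\cite{D} that the optimal rate converges to that of the linearised problem.

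We find that the limit is governed instead by a counting exponent. Put
\begin{equation}
F(d)=\frac{(d+1)^{d+1}}{d^d},\qquad d_*=F^{-1}(\beta).
\end{equation}
There are $F(d)^{n+o(n)}$ words of $n$ digits with mean at most $d$, so $d_*$ is the mean digit at which there are just enough words to cover an interval at resolution $\beta^{-n}$. In an algebraic base many words have the same value, and $\bar d(\beta)>d_*$. The nonlinear terms separate these words, and a controller can use the separation however small it is.

The closest earlier results are the lower bound of Dettmann, Jungers and Mason~\cite{DJM}, which we show to be asymptotically sharp when $\beta c^2\geq d_*$, and those of Ref.~\cite{D}, where $\bar d$ is found for a countable set of Pisot numbers. Exact radii for some systems with a singular matrix are given in Ref.~\cite{DZ}. The analogous counting bound for the \emph{dimension} of a self-similar or Furstenberg measure is known to be sharp in wide generality~\cite{H,HS,V,KK,O}. Full dimension does not say that any given point is covered, whereas here every initial condition must be steered.

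Section~\ref{s:switch} describes the switched system and the conjecture, and Section~\ref{s:results} states three theorems. Theorem 1 finds the limit, for $\beta c^2\geq d_*$, outside a zero dimensional set of angles. Theorem 2 shows that no algebraic angle is exceptional when $\beta$ is algebraic. Theorem 3 draws the consequences for the conjecture. Each is then proved in its own section.

\section{Stabilisability of switched systems}\label{s:switch}
For a finite set $\M=\{A_\sigma\}$ of matrices, consider $x(k+1)=A_{\sigma_k}x(k)$, where the signal $\{\sigma_k\}$ may depend on $x(0)$. The stabilisability radius~\cite{JM} is
\begin{equation}
\tilde\rho(\M)=\sup_{x(0)\neq0}\inf\{\lambda\geq0:\exists M,\{\sigma_k\}\ \text{with}\ \|x(k)\|\leq M\lambda^k\|x(0)\|\ \forall k\}.
\end{equation}
We study the family $\M(\theta,c,\beta)=\{A_1,A_2\}$, where $\beta\geq c^{-1}>1$ and
\begin{equation}
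A_1=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad A_2=\begin{pmatrix}c&0\\0&\beta c\end{pmatrix}.
\end{equation}
The case $c=1/2$, $\beta=4$ goes back to Stanford~\cite{S}.

\begin{conjecture}[Dettmann~\cite{D}]
$\displaystyle\lim_{\theta\to0}\tilde\rho(\M(\theta,c,\beta))=c^{1/(1+\bar d^{(bdd)}(\beta))}$.
\end{conjecture}

For small $\theta\neq0$, describe the direction of $x$ by $u=x_2/(x_1\tan\theta)$. Then $A_1^{-1}$ acts as $u\mapsto(u+1)/(1-u\tan^2\theta)$ and $A_2^{-1}$ as $u\mapsto u/\beta$. A digit $d$ stands for $d$ rotations followed by $A_2$. Let $\phi_d$ be the action of $(A_2A_1^d)^{-1}$, and for a word $w=d_0\ldots d_{n-1}$ let $\phi_w=\phi_{d_0}\circ\cdots\circ\phi_{d_{n-1}}$. Thus $u\in\phi_w(I)$ means that $w$ steers $u$ into $I$. As $\theta\to0$, the map $\phi_w$ converges locally uniformly, with its derivatives, to
\begin{equation}\label{e:affine}
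u\mapsto\val(w)+\beta^{-n}u,\qquad\val(w)=\sum_{j<n}d_j\beta^{-j}.
\end{equation}
We take~(\ref{e:affine}) as the definition of $\phi_w$ when $\theta=0$.

\section{Results}\label{s:results}
\begin{theorem}\label{t:1}
For every $\beta>1$ there is a set $E\subset\mathbb{R}$ of Hausdorff dimension zero such that for all $c\in[\beta^{-1},1)$,
\begin{equation}\label{e:upper}
\limsup_{\theta\to0,\ \theta\notin E}\tilde\rho(\M(\theta,c,\beta))\leq c^{1/(1+d_*)}.
\end{equation}
If also $\beta c^2\geq d_*$, then
\begin{equation}\label{e:limit}
\lim_{\theta\to0,\ \theta\notin E}\tilde\rho(\M(\theta,c,\beta))=\liminf_{\theta\to0}\tilde\rho(\M(\theta,c,\beta))=c^{1/(1+d_*)}.
\end{equation}
\end{theorem}

The condition $\beta c^2\geq d_*$ holds for every $\beta$ if $c\geq e^{-1/2}$, since $d/F(d)<1/e$. It also holds if $\beta\leq4$ and $\det A_2\geq1$. Some condition is needed. For $\theta=\pi/(2N)$ we have $A_2^nA_1^NA_2^n=(\beta c^2)^nA_1^N$, so $\tilde\rho\leq c\sqrt\beta$, and this is less than $c^{1/(1+d_*)}$ when $c=\beta^{-1}$ and $\beta>4$.

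A set of dimension zero could contain all the angles used in examples, and these are angles at which the matrices may satisfy relations. The next theorem excludes this.

\begin{theorem}\label{t:2}
If $\beta$ is algebraic, the set $E$ in Theorem~\ref{t:1} can be chosen to contain no $\theta$ for which $\cos\theta$ is algebraic.
\end{theorem}

No bound is imposed on the degree or height of $\cos\theta$. For Stanford's parameters $d_*=1$, and so
\begin{equation}
\lim_{N\to\infty}\tilde\rho(\M(\pi/N,1/2,4))=2^{-1/2}.
\end{equation}
Conjecture 1 predicts $2^{-1/4}$, because $\bar d^{(bdd)}(4)=3$ by Ref.~\cite{D}.

\begin{theorem}\label{t:3}
We have $\bar d(\beta)\geq d_*$ for all $\beta>1$. Moreover:\\
(a) If $\beta$ is algebraic then $\bar d(\beta)>d_*$, and Conjecture 1 is false for every $c\in[\beta^{-1},1)$.\\
(b) For $\beta$ outside a set of Hausdorff dimension zero, $\bar d(\beta)=\bar d^{(bdd)}(\beta)=d_*$ and Theorem~\ref{t:1} holds with $E=\emptyset$. For these $\beta$, Conjecture 1 is true whenever $\beta c^2\geq d_*$.
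\end{theorem}

The bound $\bar d^{(bdd)}\geq d_*$ was obtained in Ref.~\cite{D} assuming the conjecture. We do not prove that $E$ can always be taken empty, we do not decide the conjecture for the transcendental $\beta$ excluded in (b), and for $\beta c^2<d_*$ we obtain only the upper bound~(\ref{e:upper}).

The proofs have two main parts. Lemma~\ref{l:cover} shows that if there are enough cheap words, and not too many words nearly agree at any one point, then every point can be steered cheaply. Near agreement is then controlled by polynomials in $z=e^{2i\theta}$ which have boundedly many zeros in suitable discs. For Theorem~\ref{t:2} we adapt the set of words to a disc in which the Galois conjugates of $z$ accumulate.

\section{Proof of Theorem 1}
The lower bound is a case of Theorem 3 of Ref.~\cite{DJM}. We include the short argument.

\begin{lemma}\label{l:lower}
If $\beta c^2\geq d_*$ then $\tilde\rho(\M(\theta,c,\beta))\geq c^{1/(1+d_*)}$ for every $\theta$.
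\end{lemma}
\begin{proof}
Choose $s\geq2$ with $\beta c^s=d_*$. Let $A$ be a product of $T$ matrices, $j$ of them equal to $A_2$. The set of unit vectors with $\|Ax\|\leq R$ is empty unless $R\geq c^j$. By comparing areas, its length is at most $2\pi R^2/\det A$, and hence at most $2\pi(R/c^j)^s\beta^{-j}$. The sum over all products is $2\pi R^s(1+1/d_*)^T$.

If $\lambda>\tilde\rho$, there are $M$ and a set of unit vectors of positive length which is covered by these sets for every $T$, with $R=M\lambda^T$. Hence $\lambda^s\geq d_*/(1+d_*)$. The right side equals $c^{s/(1+d_*)}$, since $c^s=d_*/F(d_*)$.
\end{proof}

\subsection*{Steering every point}
The next lemma concerns a general iterated function system. Let $I$ and $X$ be nondegenerate compact intervals with $I^+:=I+[-1,1]\subset X$. For each $a$ in a finite set $\A$, let $\phi_a:X\to X$ be a $C^2$ map with $0<\phi_a'<1$, and let $a$ have a nonnegative cost. Costs add along words. Let $\W_n$ be the set of words $w$ such that $|\phi_w(X)|\leq2^{-n}|X|$ and no proper prefix has this property. By bounded distortion,
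\begin{equation}\label{e:dist}
\phi_w'\asymp2^{-n},\qquad|\phi_w''|=O(\phi_w')\qquad(w\in\W_n).
\end{equation}

\begin{lemma}\label{l:cover}
Assume $I^+\subset\bigcup_a\phi_a(I)$. Suppose there are $h,\delta>0$, $\alpha_0\geq0$ and an integer $K\geq1$ such that for all large $n$:\\
(i) each $x\in I^+$ lies in $\phi_w(I)$ for at least $2^{hn}$ words $w\in\W_n$;\\
(ii) for each $x$ and each interval $L\subset I$ of length at most $2^{-Kn}$, at most $2^{hn/2}$ words $w\in\W_n$ have $x\in\phi_w(L)$;\\
(iii) at least $2^{(1+h+\delta)n}$ words in $\W_n$ have cost at most $\alpha_0n$.\\
Then for every $\alpha_1>\alpha_0$ and all large $n$, the intervals $\phi_w(I)$ with $w\in\W_n$ of cost at most $\alpha_1n$ cover $I^+$.
\end{lemma}

Words that steer a point to nearly the same place offer a choice that can be postponed until the difference has grown. With many such choices pending, the state is nearly Gaussian and can be steered by typical words. The use of the Berry--Esseen theorem across scales comes from Hochman~\cite{H} and the variance summation method in Ref.~\cite{KK}. The pruning to a regular tree follows Bourgain~\cite{B}.

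\begin{proof}
Let $Z_n(x,\kappa)$ count the words $w\in\W_n$ of cost at most $\kappa$ with $x\in\phi_w(I)$. Let $\alpha$ be the infimum of those $\alpha'$ for which $Z_n(x,\alpha'n)\geq2^{hn}$ for all large $n$, uniformly in $x\in I^+$. It is finite by (i). We suppose $\alpha>\alpha_0$ and derive a contradiction. Given $\varepsilon>0$, call the words counted by $Z_n(x,(\alpha+\varepsilon)n)$ \emph{standard for $x$}. For $n\geq n_0(\varepsilon)$ and $x\in I^+$ there are at least $2^{hn}$ of them.

We concatenate words as follows. Suppose $w_i\in\W_{n_i}$ for $1\leq i\leq j\leq5$, and $x\in\phi_{w_1\ldots w_j}(I)$. If $n-\sum n_i$ exceeds a fixed constant, then by~(\ref{e:dist}) and the covering assumption, $w_1\ldots w_j$ extends to a word $w\in\W_n$ with $x\in\phi_w(I)$, at extra cost $O(n-\sum n_i)$. For fixed $n_i$, different tuples give different words.

Put $q=\lceil20K/h\rceil+3$ and $\gamma=1/(2q^2)$. A \emph{tree} with a finite set of \emph{levels} $\Lambda\subset\mathbb{Z}$ is a real function $T(\xi)$ of uniformly random bits $\xi\in\{0,1\}^\Lambda$ such that, for some $\lambda\in[1,2)$,
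\begin{equation}\label{e:tree}
\lambda2^{-k}\leq|T(\xi)-T(\xi')|\leq\lambda2^{q-k}
\end{equation}
whenever $k$ is the least level at which $\xi$ and $\xi'$ differ. Fixing some of the bits gives a tree. So does multiplying by a positive constant, which translates the levels.

A \emph{supply} of order $N$ and length $g$ is a pair $(\psi,Y)$. Here $\psi=2^k\phi_v$ for some $k\geq0$ and $v\in\W_k$, so that $\psi'\asymp1$. The random variable $Y$ takes values in $\psi(I^+)$ and is a constant plus $N$ independent trees, whose level sets satisfy
\[
\Lambda_j\subset[1,g],\qquad\sum_j|\Lambda_j|\geq\gamma Ng.
\]
Let $H_N$ be the statement that there is $\eta>0$ such that, for all large $g$, every supply of order $N$ and length $g$ satisfies
\begin{equation}\label{e:HN}
\E\,Z_g(\psi^{-1}Y,(\alpha-\eta)g)\geq2^{(h+\eta)g}.
\end{equation}
Taking $\psi$ to be the identity, $H_0$ contradicts the definition of $\alpha$. So the following two steps prove the lemma.

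\medskip\noindent\emph{Step 1: $H_N$ holds for $N=4^s$ with $s$ large.} Implied constants in this step do not depend on $s$. Take $\varepsilon=\gamma(\alpha-\alpha_0)/28$ and $s\geq n_0(\varepsilon)$. At least $\gamma g/2$ levels belong to at least $\gamma N/2$ of the sets $\Lambda_j$. Put $k_0=0$. For large $g$ we can select such levels $k_1<\dots<k_r\leq g-3s$ with $k_{i+1}-k_i\geq3s$ and $rs\geq\gamma g/7$. Define
\[
\kappa_i=(\alpha+\varepsilon)k_i-i(\alpha-\alpha_0)s/2,\qquad V_i=\E\,Z_{k_i}(\psi^{-1}Y,\kappa_i)\quad(i\geq1),
\]
with $\kappa_0=0$ and $V_0=1$. We claim that
\begin{equation}\label{e:gain}
V_{i+1}\geq2^{h(k_{i+1}-k_i)+\delta s/2}\,V_i.
\end{equation}

Write $k=k_{i+1}$, condition on the bits at levels less than $k$, and let $\bar Y$ be the conditional mean. By~(\ref{e:tree}), each tree now has range $O(2^{-k})$, and those with $k\in\Lambda_j$ have variance at least $4^{-k-1}$. So $Y$ has conditional standard deviation $\sigma\asymp2^{s-k}$. By the Berry--Esseen theorem its conditional distribution function is within $O(2^{-s})$ of the normal one.

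Let $w\in\W_{k_i}$ have cost at most $\kappa_i$. Since $|Y-\bar Y|=O(N2^{-k})=O(2^{-s-k_i})$, the event $\bar Y\in\psi\phi_w(I^+)$ contains the event $Y\in\psi\phi_w(I)$. For $i=0$ it is certain. On this event, take any $w'\in\W_{k-k_i-s}$ standard for $(\psi\phi_w)^{-1}\bar Y$, and any $w''\in\W_{s-s_1}$ provided by (iii), where $s_1=\lfloor\sqrt s\rfloor$. The interval $\psi\phi_{ww'w''}(I)$ has length $\asymp2^{s_1-k}$ and lies within $O(\sigma)$ of $\bar Y$. For large $s$ it therefore contains $Y$ with conditional probability at least $2^{-s}$. When it does, extend $ww'w''$ to $\W_k$. The cost is at most
\[
\kappa_i+(\alpha+\varepsilon)(k-k_i-s)+\alpha_0s+O(s_1)\leq\kappa_{i+1}.
\]
Summing over $w''$, $w'$ and $w$ gives~(\ref{e:gain}), because $(1+h+\delta)(s-s_1)-s\geq(h+\delta/2)s$.

Apply~(\ref{e:gain}) $r$ times and finish with standard words. The expected number of words is at least $2^{hg+\gamma\delta g/14-O(1)}$, and their cost is at most $(\alpha-\varepsilon)g+O(1)$. This proves $H_N$.

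\medskip\noindent\emph{Step 2: $H_{N+1}$ implies $H_N$.} Implied constants may now depend on $N$. Let $\eta$ be given by $H_{N+1}$, and let $(\psi,Y)$ have order $N$ and large length $g$. The small number $\varepsilon$ is chosen at the end. For a large constant $A$, put
\[
n=\lfloor g/A\rfloor,\qquad f=\lfloor hn/20\rfloor,\qquad\Omega=(2f,qf]\cap\mathbb{Z}.
\]
Disjoint translates $a+n+\Omega$ with $n\leq a\leq g-3n-qf$ cover all but $O(n)$ of the levels in $[1,g]$. So if $A$ is large enough we can fix such an $a$ with
\begin{equation}\label{e:old}
\sum_j|\Lambda_j\cap(a+n+\Omega)|\geq\gamma(N-1)|\Omega|.
\end{equation}
Fix the bits of $Y$, giving a value $y$, and fix $w\in\W_a$ standard for $\psi^{-1}y$. For each $v\in\W_n$ standard for $(\psi\phi_w)^{-1}y$, write $\Phi_v=(\psi\phi_{wv})^{-1}$. Then $\Phi_v(y)\in I$ and $\Phi_v'(y)\asymp2^{a+n}$.

We first find a new tree. Take any set containing at least half of these words $v$. By the pigeonhole principle we may fix $\Phi_v'(y)$ up to a factor $1+4^{-f}$, and fix the dyadic interval of length $4^{-f}$ containing $\Phi_v(y)$, losing a factor $O(2^{4f})$. By (ii) we can then keep at least $2^{hn/4}$ words whose points $\Phi_v(y)$ lie in distinct dyadic intervals of length $2^{-Kn}$.

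Call the dyadic intervals of length $2^{-qi}$ $i$-cells. For $i=\lceil Kn/q\rceil,\ldots,1$ in turn, prune twice, keeping at least half of the points each time. First keep only the even or only the odd $i$-cells. Then keep only the $(i-1)$-cells containing one occupied $i$-cell, or only those containing more than one. In the second case call $qi$ a branching level. At least $2^{hn/8}$ points survive, so there are at least $hn/(8q)\geq3\gamma|\Omega|$ branching levels, and they lie in $\Omega$. Keeping two cells at each branching leaves a set of words on which $\Phi_v(y)$ is a tree with these levels.

Repeating this, we divide at least half of the words $v$ into disjoint trees. Split $\Omega$ into windows $(k,k+f]$. By~(\ref{e:old}), each new tree has a window for which its own levels in $(k,k+f]$, together with those of the old trees in $a+n+(k,k+f]$, number at least $\gamma(N+2)f$. Fixing its bits outside this window in all possible ways divides the tree into \emph{groups}, to which we assign the index $k$.

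Let $Y^{(k)}$ be obtained from $y$ by resampling the bits at levels in $a+n+(k,k+f]$. Let $v$ be an independent uniform element of a group of index $k$, and let $\mu$ be one of the values $\Phi_v'(y)$ on the group. Since $\mu(Y^{(k)}-y)=O(2^{-k})$ and $k\geq2f$, the estimate~(\ref{e:dist}) gives
\begin{equation}\label{e:lin}
\Phi_v(Y^{(k)})=\tilde Y+O(2^{-k-2f}),\qquad\tilde Y:=\Phi_v(y)+\mu(Y^{(k)}-y).
\end{equation}
Now $\tilde Y$ is a constant plus $N+1$ independent trees, and stays within $O(2^{-k})$ of a fixed point $y'\in I$. Let $C$ be a large integer constant, and let $v'\in\W_{k-C}$ be standard for $y'$. Then $(2^{k-C}\phi_{v'},2^{k-C}\tilde Y)$ is a supply of order $N+1$ and length $f'=f+2C$.

By $H_{N+1}$, there are on average at least $2^{(h+\eta)f'}$ words $v''\in\W_{f'}$ of cost at most $(\alpha-\eta)f'$ with $\tilde Y\in\phi_{v'v''}(I)$. By~(\ref{e:lin}), each has $\Phi_v(Y^{(k)})\in\phi_{v'v''}(I^+)$. We may therefore continue $wvv'v''$ by a standard word for the true point, and extend it to $\W_g$. The total cost is at most
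\[
\kappa=(\alpha+\varepsilon)g-\eta f+O(1).
\]
Sum over $v'$, the members of each group, the groups and $w$, and then average over the bits of $y$. This gives
\[
\sum_k\E\,Z_g(\psi^{-1}Y^{(k)},\kappa)\geq2^{hg+\eta f-O(1)}.
\]
There are fewer than $q$ terms, and after the averaging each $Y^{(k)}$ has the law of $Y$. Since $f\sim hg/(20A)$, taking $\varepsilon=\eta h/(40A)$ proves $H_N$.
\end{proof}

\subsection*{Alphabets}
We return to the maps of Section~\ref{s:switch}. A \emph{frame} is a pair $(\mathcal P,\mathcal Q)$ of nonempty finite sets of digit words, such that within each set all words have the same length and the same positive value. The \emph{trivial frame} has $\mathcal P=\mathcal Q=\{1\}$; others are needed only for Theorem~\ref{t:2}. An \emph{alphabet of order $m$} is a set $\A$ containing exactly one word $pwq$, with $p\in\mathcal P$ and $q\in\mathcal Q$, for each $w\in\{0,\ldots,m^2\}^m$. Its elements are \emph{letters}. All letters have the same length $m'$ and contain a nonzero digit. The cost of a word is its digit sum.

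For given $\A$, $I$ and $\theta$, consider the following condition.
\begin{quote}
(S) There are $K,C$ such that for all $\ell$, all $x$ and all intervals $L\subset I$ of length at most $2^{-K\ell}$, at most $C2^\ell$ words $w\in\A^\ell$ have $x\in\phi_w(L)$.
\end{quote}

\begin{lemma}\label{l:alph}
Fix a frame and $d>d_*$. There are $m$, $I$ and $C_1$ such that for every alphabet of order $m$ and all small $|\theta|$:\\
(a) If (S) holds, then finitely many intervals $\phi_w(I)$ cover $I^+$, each $w$ being a nonempty word in $\A$ of mean digit at most $d$. This includes $\theta=0$.\\
(b) If $\theta\neq0$ and finitely many intervals $\phi_w(I^+)$ with such $w$ cover $I^+$, then
\[
\tilde\rho(\M(\theta,c,\beta))\leq\big(c(1+C_1\theta^2)\big)^{1/(1+d)}.
\]
\end{lemma}
\begin{proof}
First let $\theta=0$, so that $\phi_p$ and $\phi_q$ do not depend on the choices from the frame. Take $I=[R,2R]$, with $R\geq2$ so large that $\phi_p^{-1}(I^+)\subset[1,\infty)$ and $|\phi_q(I)|\geq10\beta$. By the greedy algorithm, for large $m$ the numbers $\val(w)$ with $w\in\{0,\ldots,m^2\}^m$ have gaps at most $\beta^{1-m}$ in any fixed bounded part of $[0,\infty)$. Hence each $x\in I^+$ lies in the interior of $\phi_a(I)$ for at least $8$ letters $a$.

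Fix $d_*<d''<d'<d$. There are $\binom{\lfloor d''m\rfloor+m}{m}=F(d'')^{m+o(m)}$ words $w$ of cost at most $d''m$. So we can fix $m$ such that at least $64\beta^{m'}$ letters have cost at most $d'm'$. Choose $X=[0,R']\supset I^+$ that every $\phi_a$ maps into its interior. All these properties persist for small $|\theta|$.

(a) Put $\chi=m'\log_2\beta$ and take $\varepsilon$ small. For small $|\theta|$, the number of letters in a word of $\W_n$ lies between
\[
\ell_-=\frac{n}{(1+\varepsilon)\chi}\qquad\text{and}\qquad\ell_+=\frac{(1+\varepsilon)n}{\chi}+1.
\]
Apply Lemma~\ref{l:cover} with $h=3/((1+\varepsilon)\chi)$. Condition (i) holds because $8^{\ell_-}=2^{hn}$. Condition (ii) follows from (S) if $(1+\varepsilon)^2<3/2$. The cheap letters give at least $(64\beta^{m'})^{\ell_-}\geq2^{(1-\varepsilon+2h)n}$ words of $\W_n$, so (iii) holds with $\alpha_0=(1+2\varepsilon)d'm'/\chi$ if $\varepsilon<h$. We obtain a cover by words of mean digit at most $(1+3\varepsilon)(1+\varepsilon)d'<d$.

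(b) Any nonzero vector can be rotated into $I$, since near $I$ each rotation moves $u$ by $1+O(\theta^2)$. Then use the cover repeatedly. Between letters we have $u\in X$, so $u$ stays bounded by a constant independent of $\theta$ and of the cover. Hence each use of $A_2$ multiplies the norm by at most $c(1+C_1\theta^2)$. In each word of the cover, $A_2$ makes up a proportion at least $1/(1+d)$ of the matrices. This gives the bound when $c(1+C_1\theta^2)<1$. Otherwise it follows from $\tilde\rho\leq1$.
\end{proof}

\subsection*{Separating words}
It remains to verify (S). In the coordinate $\zeta=(x_1+ix_2)/(x_1-ix_2)$ we have
\begin{equation}\label{e:schur}
\phi_d(\zeta)=z^dB(\zeta),\qquad B(\zeta)=\frac{\zeta+r}{1+r\zeta},\qquad z=e^{2i\theta},\quad r=\frac{\beta-1}{\beta+1}.
\end{equation}
We now let $z$ be any complex number. Let $M_w(z)$ be the product of the matrices $\left(\begin{smallmatrix}z^d&rz^d\\r&1\end{smallmatrix}\right)$ over the digits of $w$, so that it represents $\phi_w$.

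A \emph{triple of length $\ell$} consists of $w_1,w_2,w_3\in\A^\ell$ with three distinct first letters and three distinct last letters. Its polynomial is the Gram determinant
\begin{equation}
P(z)=\det\big(G(M_{w_i},M_{w_j})\big)_{i,j\leq3},
\end{equation}
where $G(M,M')=\det(M+M')-\det M-\det M'$. Call $z$ \emph{separated} for $\A$ if there is $K'$ such that $|P(z)|\geq e^{-K'\ell}$ for all triples of all sufficiently large lengths $\ell$.

\begin{lemma}\label{l:triple}
In the setting of Lemma~\ref{l:alph}, if $\theta\neq0$ and $e^{2i\theta}$ is separated, then (S) holds.
\end{lemma}
\begin{proof}
Let the separation hold for lengths at least $\ell_0\geq2$. Suppose that the words counted in (S) include $vw_iv'$, $i=1,2,3$, where $(w_i)$ is a triple of length at least $\ell_0$. Then the three maps $\phi_{w_i}$ send points of $\phi_{v'}(L)$ to the same point $\phi_v^{-1}x$. After unitary changes of basis in the source and target, the three matrices $M_{w_i}$ are within $2^{-K\ell}e^{O(\ell)}$ of being upper triangular. On upper triangular matrices the bilinear form $G$ has rank two. So $|P(z)|\leq2^{-K\ell}e^{O(\ell)}$, a contradiction if $K$ is large.

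Now consider any subset of $\A^\ell$ containing no such three words, with $\ell\geq\ell_0$. The bipartite graph of its pairs (first letter, last letter) has no matching of size three. By K\"onig's theorem two vertices meet all its edges. So the set is the union of two sets, each with a fixed first letter or a fixed last letter. Deleting that letter and repeating, the set has at most $2^\ell|\A|^{\ell_0}$ elements.
\end{proof}

The following is the usual higher order transversality argument, as in Ref.~\cite{H}.

\begin{lemma}\label{l:normal}
Let $\mathcal F=\bigcup_\ell\mathcal F_\ell$ be a uniformly bounded family of holomorphic functions on a disc $U$, with $|\mathcal F_\ell|\leq e^{O(\ell)}$. Suppose that no sequence in $\mathcal F$ tends to $0$ locally uniformly. Then on any smaller concentric disc $U'$, the functions have a bounded number of zeros, with multiplicity. For each $z\in U'$ outside a set of Hausdorff dimension zero, there is $K'$ with $|f(z)|\geq e^{-K'\ell}$ for all large $\ell$ and all $f\in\mathcal F_\ell$.
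\end{lemma}
\begin{proof}
By Montel's theorem, $\sup_{U'}|f|$ is bounded below. Jensen's formula bounds the number of zeros $z_i$ in an intermediate disc, say by $J\geq1$. Dividing them out and using Harnack's inequality gives $|f(z)|\geq C^{-1}\prod|z-z_i|$ on $U'$. So the set where $|f|<e^{-K'\ell}$ for some $f\in\mathcal F_\ell$ is covered by $e^{O(\ell)}$ discs of radius $O(e^{-K'\ell/J})$. The points in infinitely many of these sets have dimension $O(1/K')$. Let $K'\to\infty$.
\end{proof}

Let $\D$ be the open unit disc and $D_0$ the open right half plane, with closures taken in the Riemann sphere. Say that $\A$ is \emph{contracting at} $z_*\in\overline\D$ if $|z_*|<1$, or if $|z_*|=1$ and $\phi_a(\overline{D_0})\subset D_0$ for all $a\in\A$ at $z=z_*$. In the coordinate $(1-\zeta)/(1+\zeta)$, the set $D_0$ is the unit disc and $B$ is division by $\beta$. So every alphabet is contracting at $1$.

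\begin{lemma}\label{l:zeros}
Let $\A$ be contracting at $z_*$. There are $J$ and a disc $U'$ about $z_*$ such that the polynomial of each sufficiently long triple has at most $J$ zeros in $U'\setminus\{0\}$. The points of $U'\setminus\{0\}$ that are not separated have Hausdorff dimension zero.
\end{lemma}
\begin{proof}
The recursion~(\ref{e:schur}) is that of Schur's algorithm~\cite{Schur}. Let $\omega=d_0d_1\ldots$ be a bounded digit sequence with bounded runs of zeros. For $|z|<1$, the nested sets $\phi_{d_0\ldots d_n}(\overline\D)$ shrink to a point $S_\omega(z)$, which is holomorphic in $z$. If $\omega'$ is the shifted sequence, then $S_\omega=z^{d_0}B(S_{\omega'})$ and $B(S_{\omega'}(0))\geq r>0$. So $d_0$ is the order of vanishing of $S_\omega$ at $0$, and by induction
\begin{equation}\label{e:inj}
\text{the function $S_\omega$ determines $\omega$.}
\end{equation}
With $\iota(\zeta)=-1/\zeta$ and $\bar w$ the reversed digit word, direct calculation gives
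\begin{equation}\label{e:star}
\phi_w^*:=\iota\phi_w^{-1}\iota=B\phi_{\bar w}B^{-1},
\end{equation}
and the right side also makes sense at $z=0$.

Use the coordinate $\xi=\zeta$ if $|z_*|<1$, and $\xi=(1-\zeta)/(1+\zeta)$ otherwise. In both cases $\iota$ is $\xi\mapsto-1/\xi$. For $z$ in a small disc $U$ about $z_*$, all the maps $\phi_a$ and $\phi_a^*$ send $\{|\xi|\leq1\}$ into a fixed smaller disc. So they contract the hyperbolic metric uniformly. For a word $w$ in $\A$ write, in this coordinate,
\[
b=\phi_w(0),\qquad b^*=\phi_w^*(0),\qquad e=\phi_w'(0).
\]
These functions of $z\in U$ are holomorphic and bounded by $1$, and $e\to0$ as the length grows. The matrix of $\phi_w$ is proportional to $\left(\begin{smallmatrix}e+bb^*&b\\b^*&1\end{smallmatrix}\right)$. Hence for a triple and $z\neq0$,
\begin{equation}\label{e:Delta}
P=\Delta\prod_{i=1}^3\frac{\det M_{w_i}}{e_i},\qquad\Delta:=\det\big(e_i+e_j+(b_i-b_j)(b_i^*-b_j^*)\big)_{i,j\leq3}.
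\end{equation}

Take any sequence of triples with lengths tending to infinity. Pass to a subsequence along which $w_i$ and $\bar w_i$ converge digit by digit to sequences $\omega_i$ and $\omega_i^*$. The $\omega_i$ are distinct, and so are the $\omega_i^*$. By contraction, $b_i$ and $b_i^*$ converge uniformly on $U$, and the limits do not depend on the starting point in $\{|\xi|<1\}$. We can take that point in $\{|\zeta|<1\}$ as well. So on $U\cap\D$ the limits are the $\xi$ coordinates of $S_{\omega_i}$ and $B(S_{\omega_i^*})$. In terms of these limits, $\Delta$ tends to
\[
2\prod_{i<j}(b_i-b_j)(b_i^*-b_j^*),
\]
which is not identically zero by~(\ref{e:inj}). Lemma~\ref{l:normal} therefore applies to the functions $\Delta$ of all sufficiently long triples. For each $z\neq0$, equation~(\ref{e:Delta}) gives $|P|\geq e^{-O(\ell)}|\Delta|$, and both assertions follow.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:1}:}
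For each rational $d>d_*$ take the alphabet given by Lemma~\ref{l:alph} for the trivial frame. By Lemma~\ref{l:zeros} with $z_*=1$, the number $e^{2i\theta}$ is separated for all small $\theta$ outside a set $E_d$ of dimension zero. Let $E$ be the union of the $E_d$. Lemmas~\ref{l:triple} and~\ref{l:alph} bound the limit superior in~(\ref{e:upper}) by $c^{1/(1+d)}$. Letting $d\to d_*$ gives~(\ref{e:upper}), and Lemma~\ref{l:lower} then gives~(\ref{e:limit}).\qed

\section{Proof of Theorem 2}
Let $\beta$ be algebraic, put $\mathbb K=\mathbb Q(\beta)$, and write $\Ht$ for the absolute logarithmic height. We use two standard facts~\cite[Chapter 1]{BG}. Northcott's theorem says that only finitely many algebraic numbers have degree and height below given bounds. Liouville's inequality says that for a nonzero element $\xi$ of a number field $\mathbb L$,
\begin{equation}\label{e:liou}
\sum_{\sigma:\mathbb L\to\mathbb C}\max(0,-\log|\sigma\xi|)\leq[\mathbb L:\mathbb Q]\Ht(\xi).
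\end{equation}
The polynomial of a triple of length $\ell$ is an integer polynomial in $r$ and $z$, of degree $O(\ell)$ and with coefficients of size $e^{O(\ell)}$. So $\Ht(P(z))=O(\ell)$ for fixed algebraic $z$. By~(\ref{e:liou}), such a $z$ is separated as soon as $P(z)\neq0$ for all sufficiently long triples.

As in Tits' construction of free groups~\cite{T}, we prove nonvanishing by passing to another place of the field. The first lemma deals with large heights.

\begin{lemma}\label{l:height}
For a fixed alphabet, the nonzero roots of the polynomials of all sufficiently long triples have bounded height.
\end{lemma}
\begin{proof}
Use~(\ref{e:Delta}) with $z_*=0$, so that $\Delta\in\mathbb K(z)$. Every letter has a nonzero digit. Hence each of $\phi_w$ and $\phi_w^*$ is a composition of maps $z^dB^k$ with $d\geq1$, followed by one map $B^k$, where always $0\leq k\leq2m'$. Here $B^k$ is given by~(\ref{e:schur}) with $\beta^k$ in place of $\beta$.

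For each place $v$ of $\mathbb K$, work in a complete algebraically closed extension of $\mathbb K_v$. Choose $\epsilon_v\in(0,1]$ such that these finitely many maps $B^k$ and their first derivatives are bounded by $1/\epsilon_v$ on $|\zeta|_v<\epsilon_v$. For all but finitely many $v$ we can take $\epsilon_v=1$. If $|z|_v<\epsilon_v^2$, each $z^dB^k$ maps that disc into itself with derivative at most $1$. So $b$, $b^*$ and $e$ are bounded by $1/\epsilon_v$. Thus $|\Delta|_v\leq C_v$ on $|z|_v<\epsilon_v^2$, uniformly over triples, with $C_v=1$ for almost all $v$. By Cauchy's inequalities, the Taylor coefficients at $0$ satisfy
\begin{equation}\label{e:cauchy}
|\Delta_j|_v\leq C_v\epsilon_v^{-2j}.
\end{equation}

By the proof of Lemma~\ref{l:zeros}, for long triples $\Delta$ vanishes at $0$ to order at most some $J$. Modulo $z^{J+1}$, the function $b$ depends only on the first $J+1$ letters, $b^*$ only on the last $J+1$, and $e$ is zero. So the first nonzero coefficient of $\Delta$ belongs to a fixed finite subset of $\mathbb K$. With~(\ref{e:cauchy}), this gives $\delta_v\in(0,\epsilon_v^2]$, equal to $1$ for almost all $v$, such that $\Delta$ has no zero in $0<|z|_v<\delta_v$. By~(\ref{e:Delta}), neither has $P$. Hence every nonzero root satisfies $\Ht(z)=\Ht(1/z)\leq\sum_v\log(1/\delta_v)$.
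\end{proof}

For bounded heights the conjugates of $z$ may lie on the unit circle, where some words act elliptically. We repair this by padding, in the manner of Abels, Margulis and Soifer~\cite{AMS}. The choice of padding must not alter the maps at $\theta=0$. The coincidences that make $\bar d(\beta)$ large provide exactly this freedom.

Separating the positive and negative coefficients of the minimal polynomial of $\beta^{-1}$ gives digit words $s_1\neq s_2$ of equal length with
\begin{equation}\label{e:relation}
\val(s_1)=\val(s_2)>0.
\end{equation}
Let $Z_0$ be the set of $z$ on the unit circle at which
\[
\phi_{s_1}(1)=\phi_{s_2}(1)\qquad\text{or}\qquad\phi_{s_1}^{-1}(-1)=\phi_{s_2}^{-1}(-1),
\]
in the coordinate $\zeta$. The argument for~(\ref{e:inj}) shows that the function $z\mapsto\phi_s(1)$ determines a word $s$ of given length. By~(\ref{e:star}), $\phi_s^{-1}(-1)=\iota B\phi_{\bar s}(1)$. So neither equation holds identically. Hence $Z_0$ is a finite set of algebraic numbers, closed under complex conjugation.

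\begin{lemma}\label{l:pad}
For each $z_*\in\overline\D\setminus Z_0$ there is a frame which has, for every order $m$, an alphabet contracting at $z_*$.
\end{lemma}
\begin{proof}
We may assume $|z_*|=1$. Take $\mathcal P=\{0^ks_1,0^ks_2\}$ and $\mathcal Q=\{s_10^k,s_20^k\}$, which is a frame by~(\ref{e:relation}). At $z=z_*$ put
\[
V_j=\phi_{s_j}B^k(\overline{D_0}),\qquad V_i'=\phi_{s_i}^{-1}B^{-k}(\widehat{\mathbb C}\setminus D_0).
\]
As $k\to\infty$, the sets $V_1,V_2$ shrink to two distinct points, and so do $V_1',V_2'$. The letter $0^ks_iws_j0^k$ maps $\overline{D_0}$ into $D_0$ if $\phi_w(V_j)$ misses $V_i'$.

If all four choices fail, there are $\zeta_{ij}\in V_j$ with $\phi_w(\zeta_{ij})\in V_i'$. In the chordal metric, the cross ratio
\[
\frac{|\zeta_{11}-\zeta_{21}|\,|\zeta_{12}-\zeta_{22}|}{|\zeta_{11}-\zeta_{12}|\,|\zeta_{21}-\zeta_{22}|}
\]
is then less than $1$, and that of the images is greater than $1$, once $k$ exceeds a bound independent of $w$. This is impossible, as $\phi_w$ is a M\"obius map.
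\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:2}:}
It is enough to prove~(\ref{e:upper}) along angles with algebraic cosine, since these can then be removed from $E$. Suppose instead that $\theta_j\to0$ are nonzero angles of this kind, with $\tilde\rho(\M(\theta_j,c,\beta))\geq c^{1/(1+d_1)}$ for some $d_1>d_*$. Put $z_j=e^{2i\theta_j}$ and fix $d\in(d_*,d_1)$. By Lemmas~\ref{l:alph} and~\ref{l:triple}, we reach a contradiction if infinitely many $z_j$ are separated for one alphabet, of the order that Lemma~\ref{l:alph} assigns to its frame and to $d$.

If $\Ht(z_j)$ is unbounded, Lemma~\ref{l:height} gives this for the trivial frame. So suppose it is bounded. Since $z_j\to1$ and $z_j\neq1$, Northcott's theorem shows that the degree $D_j$ of $z_j$ over $\mathbb K$ tends to infinity. Let $Q$ be a nonzero integer polynomial vanishing on $Z_0$. For large $j$ the number $Q(z_j)$ is nonzero and of bounded height. By~(\ref{e:liou}), at least $D_j/2$ conjugates of $z_j$ over $\mathbb K$ lie outside a fixed open neighbourhood of $Z_0$, which we may take invariant under $z\mapsto1/z$.

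Since $\mathbb K$ is real, $1/z_j=\bar z_j$ is a conjugate of $z_j$. The set of conjugates is therefore invariant under $z\mapsto1/z$. So at least $D_j/4$ of them lie in a fixed compact subset of $\overline\D\setminus Z_0$. By compactness, this subset contains a point $z_*$ such that the number of conjugates in each neighbourhood of $z_*$ is unbounded as $j$ varies.

Take the frame of Lemma~\ref{l:pad} for $z_*$, and a contracting alphabet of the required order. Let $J$ and $U'$ be as in Lemma~\ref{l:zeros}. For infinitely many $j$, the disc $U'$ contains more than $J$ conjugates of $z_j$. The polynomial of a long triple has coefficients in $\mathbb K$ and cannot vanish at all of these, so it does not vanish at $z_j$. These $z_j$ are separated.\qed

\section{Proof of Theorem 3}
Let $d>\bar d(\beta)$. For some $n_0$, a set of $u\in(0,1]$ of positive outer measure has representations with $\sum_{j<n}d_j\leq dn$ for all $n\geq n_0$. The tail after $n$ digits is then $O(n\beta^{-n})$. If $V_n$ is the number of distinct values of words of length $n$ and cost at most $dn$, it follows that
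\begin{equation}\label{e:count}
\liminf_{n\to\infty}V_n^{1/n}\geq\beta.
\end{equation}
Put $t=d_*/(1+d_*)$, so that $t^{-d_*}(1-t)^{-1}=\beta$. Weighting each word by $t^{\mathrm{cost}}$ gives $V_n\leq t^{-dn}(1-t)^{-n}$. So~(\ref{e:count}) forces $d\geq d_*$, and $\bar d(\beta)\geq d_*$.

\medskip\noindent(a) Take $s_1,s_2$ as in~(\ref{e:relation}), of length $l$, labelled so that the cost $\kappa$ of $s_1$ is at least that of $s_2$. Cut a word of length $ln$ into blocks of length $l$ and replace each block $s_1$ by $s_2$. This preserves the value and does not increase the cost. Hence
\[
V_{ln}\leq t^{-dln}\big((1-t)^{-l}-t^\kappa\big)^n.
\]
This contradicts~(\ref{e:count}) for all $d$ up to some number larger than $d_*$. Thus $\bar d^{(bdd)}(\beta)\geq\bar d(\beta)>d_*$. By~(\ref{e:upper}),
\[
\liminf_{\theta\to0}\tilde\rho(\M(\theta,c,\beta))\leq c^{1/(1+d_*)}<c^{1/(1+\bar d^{(bdd)}(\beta))},
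\]
so Conjecture 1 fails.

\medskip\noindent(b) For each integer $D$, let $\mathcal F_\ell$ consist of the integer polynomials of degree at most $\ell$ with coefficients bounded by $D$ and nonzero constant term. Apply Lemma~\ref{l:normal} on a sequence of discs about $0$ exhausting $\D$, and evaluate at $\beta^{-1}$. For $\beta$ outside a set of dimension zero, we find for each $D$ a constant $K$ such that distinct words of large length $n$, with digits at most $D$, have values at least $e^{-Kn}$ apart. By~(\ref{e:affine}), condition (S) then holds at $\theta=0$ for every alphabet.

Fix such a $\beta$ and $d>d_*$. Lemma~\ref{l:alph}(a) gives a finite cover of $I^+$ at $\theta=0$ by intervals $\phi_w(I)$, with each $w$ of mean digit at most $d$. Any $u>0$ can be moved into $I$ by multiplying by a power of $\beta$ and subtracting a nonnegative integer. Using the cover repeatedly then gives a representation of $u$ with bounded digits and mean digit at most $d$. Hence $\bar d^{(bdd)}(\beta)\leq d$.

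For each of these finitely many words and all small $\theta$, the interval $\phi_w(I^+)$ at $\theta$ contains the interval $\phi_w(I)$ at $0$. So Lemma~\ref{l:alph}(b) applies to every small $\theta\neq0$. Letting $d\to d_*$ gives $\bar d^{(bdd)}(\beta)=d_*$ and~(\ref{e:upper}) with $E=\emptyset$. Lemma~\ref{l:lower} completes the proof.\qed

\end{document}
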